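# Linked Binary Mechanisms under Privacy-Preserving Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner decides on $m$ local public goods from reports that are flipped with probability $\delta$. Each good is an independent copy of the binary model of Pourbabaee and Echenique, with low types who value it at zero and a population that tends to infinity. The planner may forgo a fraction $\varepsilon\le 1/2$ of the maximal revenue. If the optimal threshold rule is applied to each good, noise changes the plan with probability of order $\min\{1,m\sqrt\delta\}$. We determine how far linking the decisions can improve on this. If noise may reverse at most $Km\sqrt\delta$ decisions on average, with $K\ge1$, the least probability that the plan changes is, up to universal constants,

$$\min\{1,\ m\sqrt\delta/\Gamma\},\qquad \Gamma=\min\big\{K,\ \max\{1,\sqrt m\,\varepsilon^{1/4}\}\big\}.$$

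Letting first $\delta\to0$ and then $m\to\infty$, we also find the exact constants when $1\ll K\ll\sqrt m$ and when $K=\infty$.

## 1 Introduction

Mechanisms ask agents to disclose their preferences. One way to protect their privacy is to randomize each report before the planner sees it, at the risk that the noise changes the decision. Pourbabaee and Echenique (2025) study this risk for a single public good. They ask which rule minimizes *noise sensitivity*, the probability that the true and the noisy reports lead to different outcomes, subject to a revenue target. In a large economy their answer is a threshold on the number of favorable reports.

Public decisions often come as a list. A city surveys $m$ districts, each about its own project, and announces a plan saying which projects will be built. The city would like the announced plan to be the one that the true reports would have produced. Types and noise are independent across districts, and nobody cares about another district's project, so it is natural to apply the threshold rule to each district.

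We show that this can be improved by a factor of order $\sqrt m$, and by no more. The improved rule attaches a fixed bonus to every plan and selects the plan with the highest sum of bonus and vote margins. It is deterministic, and truthful reporting is a dominant strategy.

The gain comes from the way revenue is raised. Agents pay only to the extent that they are pivotal, so revenue is earned on the boundaries between plans. A boundary across which $\ell$ decisions change can earn $\sqrt\ell$ times as much as a boundary across which one decision changes. Yet crossing either one counts as a single change of plan.

Linking has two costs. It gives up some revenue, and it reverses more decisions when the plan does change. Our first theorem determines the tradeoff among these three quantities up to universal constants. It holds in large districts, for every $m$, every noise level, and every revenue target of at least half the maximum. In particular, making the plan more stable by a large factor requires making the average project less stable by a comparable factor. Our other two theorems give exact constants for vanishing noise and many projects, with and without a cap on reversals. The lower bounds cover all rules, with no anonymity or low-influence assumption.

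**Related Literature.** Jackson and Sonnenschein (2007) link decisions to relax the incentive constraints of agents who take part in many of them. Here each agent takes part in one decision, and linking serves only robustness.

The square-root gain has a geometric precedent in the "spherical cubes" of Kindler, O'Donnell, Rao and Wigderson (2008), which build on Raz (2011); see also Alon and Klartag (2009). Hopkins et al. (2024) connect such tilings to replicable estimation. Our construction uses the same principle of correlated sampling, through the logit model (McFadden 1974) with shared shocks. That coupling is studied by Moulton and Jiang (2018) and Angel and Spinka (2019). In tiling problems every cell has a prescribed volume, and isoperimetry gives a lower bound. A revenue target prescribes no volumes, and our all-noise bounds use second-moment arguments instead.

The lower bound in Theorem 3 combines Gaussian smoothing with the multi-bubble theorem of Milman and Neeman (2022). Novaga and Song (2026) used this combination to find the least asymptotic surface area of parallelohedra. Lu (2026) shows that the analogue of the multi-bubble theorem fails at positive noise. To our knowledge, the revenue frontier for several goods and the tradeoff between plan and project stability are new.

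## 2 Model

### 2.1 Mechanisms and Preferences

There are $m$ districts, each with $n$ agents and one project. Agent $i$ in district $j$ has type $x_{ji}\in\{-1,+1\}$. Types are independent and uniform. A *plan* is a vector $a\in\{0,1\}^m$. The agent's utility from plan $a$ and payment $t_{ji}$ is

$$\frac{1+x_{ji}}2\,a_j-t_{ji}.$$

A mechanism consists of a rule $f:\{-1,+1\}^{mn}\to\{0,1\}^m$ and a payment rule for each agent.

### 2.2 Noisy Reports

Each report is flipped independently with probability $\delta\in(0,1/2)$. Let $y$ be the noisy version of $x$, and put $\rho=1-2\delta$. A rule is *implementable* if some payments make it Bayesian incentive compatible and interim individually rational.

We recall how revenue is computed. An agent who reports $\pm1$ obtains her project with probability $q_\pm=\mathsf E f_j\pm\rho\,\mathsf E[f_j(x)x_{ji}]$. Since $\rho\neq0$, her expected payments $\tau_\pm$ can be set freely. The constraints reduce to $0\le\tau_+-\tau_-\le q_+-q_-$ and $\tau_-\le0$. So $f$ is implementable exactly when every $\mathsf E[f_j(x)x_{ji}]\ge0$. Its maximal revenue is then $\rho\sqrt n\,m\,\mathsf r[f]$, where

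$$\mathsf r[f]=\frac1m\sum_j\mathsf E[f_j(x)z_j(x)],\qquad z_j(x)=\frac1{\sqrt n}\sum_i x_{ji}.$$

If $f_j$ is nondecreasing in each $x_{ji}$, the same payments can be constructed conditionally on the other received reports, which makes truthful reporting dominant. As $n\to\infty$, the largest value of $\mathsf r$ tends to $r^*=1/\sqrt{2\pi}$.

**Remark 1.** Each district is the model of Pourbabaee and Echenique with bias $b=1$. For general $b$, summing their per-agent payments adds $\frac{n(b-1)}2\mathsf Ef_j$ to a district's revenue. (The May 2024 arXiv version omits the factor $n$.) For fixed $b<1$ this term rules out revenue of order $\sqrt n$, which is why we take $b=1$.

### 2.3 Quantifications

We measure the effect of noise on the plan and on the individual projects by

$$\mathsf{NS}[f]=\mathsf P\big(f(x)\ne f(y)\big),\qquad \mathsf{PS}[f]=\mathsf E\,|f(x)-f(y)|_1 .$$

We call these *noise sensitivity* and *project sensitivity*. They coincide when $m=1$.

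## 3 Main Results

For $r\in(0,r^*)$ and $K\in[1,\infty]$, let

$$\mathcal V_n=\min\big\{\mathsf{NS}[f]:\ \mathsf r[f]\ge r,\ \ \mathsf{PS}[f]\le Km\sqrt\delta,\ \ f\text{ implementable}\big\}.$$

Write $\underline{\mathcal V}$ and $\overline{\mathcal V}$ for its lower and upper limits as $n\to\infty$, with the other parameters fixed. Majority voting in every district is feasible for large $n$.

### 3.1 Revenue and Noise Sensitivity

**Theorem 1.** *Let $m\ge1$, $\delta\in(0,1/2)$, $K\in[1,\infty]$, and $r=(1-\varepsilon)r^*$ with $\varepsilon\in(0,1/2]$. Put $\Gamma=\min\{K,\max\{1,\sqrt m\,\varepsilon^{1/4}\}\}$. Then*

$$\frac1{1400}\min\Big\{1,\frac{m\sqrt\delta}\Gamma\Big\}\ \le\ \underline{\mathcal V}\ \le\ \overline{\mathcal V}\ \le\ 40\min\Big\{1,\frac{m\sqrt\delta}\Gamma\Big\}.$$

For comparison, the threshold rule reverses each project independently with a probability $p$ of order $\sqrt\delta$. Its noise sensitivity $1-(1-p)^m$ is therefore of order $\min\{1,m\sqrt\delta\}$, and $\Gamma$ measures the gain from linking.

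Without a cap, $\Gamma$ is large as soon as $\varepsilon\gg m^{-2}$. For fixed $\varepsilon$, thresholds keep the plan stable only when $\delta=O(m^{-2})$. Linked rules tolerate $\delta$ of order $1/m$, and no rule tolerates more.

### 3.2 Exact Constants

Fix $r\in(0,r^*)$ and define

$$\underline v(m,K)=\liminf_{\delta\to0}\underline{\mathcal V}/\sqrt\delta,\qquad \overline v(m,K)=\limsup_{\delta\to0}\overline{\mathcal V}/\sqrt\delta .$$

**Theorem 2.** *For every $m$ and every finite $K\ge1$,*

$$\underline v(m,K)\ge\frac{8r^2}{\pi}\cdot\frac mK .$$

*If $K_m\to\infty$ and $K_m=o(\sqrt m)$, then $\overline v(m,K_m)\le(1+o(1))\,\frac{8r^2}{\pi}\cdot\frac m{K_m}$ as $m\to\infty$.*

In this regime the best rules satisfy $\mathsf{NS}\cdot\mathsf{PS}\approx\frac8\pi r^2m^2\delta$. Separate thresholds lie on the same hyperbola, at the point where $\mathsf{NS}=\mathsf{PS}$.

Without a cap, the constant comes from a problem in one variable. For a standard Gaussian $G$ and $r<r^*$, let

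$$\kappa(r)=\inf\Big\{\big(\mathsf E\,\theta'(G)^2\big)^{1/2}:\ \tfrac12\mathsf E[G\sin\theta(G)]\ge r\Big\}.$$

The infimum is over locally absolutely continuous $\theta:\mathbb R\to[-\pi/2,\pi/2]$.

**Theorem 3.** *For every $r\in(0,r^*)$,*

$$\lim_{m\to\infty}\frac{\underline v(m,\infty)}{\sqrt m}=\lim_{m\to\infty}\frac{\overline v(m,\infty)}{\sqrt m}=\frac{2\kappa(r)}{\sqrt\pi}.$$

Section 4 passes to Gaussian vote margins. Section 5 constructs linked rules and proves two inequalities that every rule obeys. Section 6 proves the theorems. The lemmas are proved in the appendix.

## 4 Large Economies

Let $\gamma$ denote standard Gaussian measure, $\varphi$ its density, and $\Phi$ the one-dimensional distribution function. Let $Z,W$ be independent standard Gaussian vectors in $\mathbb R^m$, and put $Z_t=Z\cos t+W\sin t$. The operator $U_tg(z)=\mathsf Eg(z\cos t+W\sin t)$ multiplies the Hermite component of degree $d$ by $\cos^dt$.

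A *Gaussian rule* is a measurable map $F:\mathbb R^m\to\{0,1\}^m$. Define

$$\mathsf r[F]=\tfrac1m\mathsf E\langle F(Z),Z\rangle,\qquad \mathsf{NS}_t[F]=\mathsf P\big(F(Z)\ne F(Z_t)\big),\qquad \mathsf{PS}_t[F]=\mathsf E|F(Z)-F(Z_t)|_1 .$$

A *lottery* is a random Gaussian rule independent of $(Z,W)$. Its three quantities are averages over the draw. We omit the subscript when $t=\alpha:=\arccos\rho$. Note that

$$2\sqrt\delta\le\alpha\le\pi\sqrt{\delta/2},\qquad \alpha\sim2\sqrt\delta\ \text{ as }\delta\to0 .$$

Call $F$ *regular* if it is continuous almost everywhere and each $F_j$ is nondecreasing in $z_j$. For regular $F$, the rule $x\mapsto F(z(x))$ is implementable. By the central limit theorem, its three quantities converge to those of $F$. Hence $\overline{\mathcal V}\le\mathsf{NS}[F]$ whenever a regular $F$ meets both constraints strictly. The next lemma gives the converse.

**Lemma 1 (Reduction to vote margins).** *Fix $m$ and $\delta$. For any rules $f_n$ with $n\to\infty$, there are lotteries $F_n$ such that*

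$$\mathsf r[F_n]=\mathsf r[f_n]+o(1),\qquad\mathsf{NS}[F_n]\le\mathsf{NS}[f_n]+o(1),\qquad\mathsf{PS}[F_n]\le\mathsf{PS}[f_n]+o(1).$$

The Hermite expansion shows that $\mathsf{NS}_t$ is nondecreasing on $[0,\pi/2]$. We also use the rotation argument of Kindler and O'Donnell (2012). The pairs $(Z_{it},Z_{(i+1)t})$ all have the same law. So for any metric $d$ on plans and any integer $k\ge1$,

$$\mathsf E\,d\big(F(Z),F(Z_{kt})\big)\le k\,\mathsf E\,d\big(F(Z),F(Z_t)\big).\tag{4.1}$$

For small noise, sensitivity is governed by the Gaussian perimeter

$$P_\gamma(A)=\sup\Big\{\int_A\big(\langle z,V\rangle-\operatorname{div}V\big)\,d\gamma:\ V\in C_c^\infty(\mathbb R^m;\mathbb R^m),\ |V|<1\Big\}.$$

Put $\operatorname{Per}(F)=\frac12\sum_aP_\gamma(\{F=a\})$ and $\operatorname{Per}_1(F)=\sum_jP_\gamma(\{F_j=1\})$.

When finite, $P_\gamma(A)$ is the integral of $\varphi$ over the reduced boundary of $A$. If $\operatorname{Per}(F)<\infty$, let $\sigma_{ab}$ be the Gaussian area of the common reduced boundary, or *wall*, of the cells $\{F=a\}$ and $\{F=b\}$. Almost every boundary point lies on exactly one wall (Ambrosio, Fusco and Pallara 2000, Theorem 4.17). Summing over unordered pairs,

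$$\operatorname{Per}(F)=\sum\sigma_{ab},\qquad\operatorname{Per}_1(F)=\sum|a-b|_1\,\sigma_{ab}.\tag{4.2}$$

We need the following version of the classical link between noise and perimeter (see Ledoux 1994).

**Lemma 2 (Vanishing noise).** *Fix $m$. Let $t_l\downarrow0$, and let $F_l$ be Gaussian rules with $\mathsf{NS}_{t_l}[F_l]=O(t_l)$. Along a subsequence, $F_l$ converges in measure to a rule $F$, so that $\mathsf r[F_l]\to\mathsf r[F]$, and*

$$\liminf\frac{\mathsf{NS}_{t_l}[F_l]}{t_l}\ge\sqrt{\tfrac2\pi}\operatorname{Per}(F),\qquad\liminf\frac{\mathsf{PS}_{t_l}[F_l]}{t_l}\ge\sqrt{\tfrac2\pi}\operatorname{Per}_1(F).$$

## 5 Noise in Linked Rules

### 5.1 Logit Rules

Let $w:\mathbb R\to\mathbb R$ be smooth and nondecreasing with bounded derivative, and put $h=e^w/(1+e^w)$. For $k$ projects, draw independent standard Gumbel bonuses $g_a$, one for each plan. Define

$$F^g(z)=\arg\max_{a\in\{0,1\}^k}\Big\{\sum_ja_jw(z_j)+g_a\Big\},$$

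breaking ties in a fixed order. The planner will use one fixed realization of $g$.

Raising $z_j$ helps all plans with $a_j=1$ equally, so $F^g_j$ is nondecreasing in $z_j$. At each $z$, ties have probability zero. By Fubini's theorem, $F^g$ is therefore regular for almost every $g$.

**Proposition 1.** *The revenue $\mathsf r[F^g]$ has mean $\mathsf E[Gh(G)]$ and variance at most $1/k$. For every metric $d$ on plans,*

$$\mathsf E\,d\big(F^g(Z),F^g(Z_\alpha)\big)\le\frac\alpha{\sqrt{2\pi}}\,\mathsf E\Big[d(A,B)\Big(\sum_j(A_j-B_j)^2w'(Z_j)^2\Big)^{1/2}\Big].\tag{5.1}$$

*Here, given $Z$, the variables $A_j,B_j$ are all independent, with law Bernoulli$(h(Z_j))$.*

*Proof.* Fix $z$, and let $p_a\propto\exp\sum_ja_jw(z_j)$ be the product law with means $h(z_j)$. The clocks $T_a=e^{-g_a}/p_a$ are independent exponentials with rates $p_a$, and $F^g(z)$ is the first to ring. So $F^g(z)$ has law $p$.

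It follows that the pairs $(F^g_j(Z),Z_j)$ are i.i.d. over $j$. The average of $F^g_j(Z)Z_j$ has mean $\mathsf E[Gh(G)]$ and variance at most $1/k$. Its conditional expectation given $g$ is $\mathsf r[F^g]$, which proves the first claim.

Now fix $z'$ and $a\ne b$, and put $\Delta=\sum_j(b_j-a_j)(w(z_j')-w(z_j))$. If $F^g(z)=a$ and $F^g(z')=b$, then $T_a$ is smallest and $T_b\le e^\Delta T_a$. This event has probability zero if $\Delta\le0$. Otherwise its probability is

$$p_a-\frac{p_a}{1+p_b(e^\Delta-1)}\le p_ap_b(e^\Delta-1).$$

Take $z=Z$ and $z'=Z_t$. By dominated convergence,

$$\limsup_{t\downarrow0}\frac1t\,\mathsf E\,d\big(F^g(Z),F^g(Z_t)\big)\le\mathsf E\Big[d(A,B)\Big(\sum_j(B_j-A_j)w'(Z_j)W_j\Big)_+\Big].$$

Integrate over $W$, and apply (4.1) with $t=\alpha/l$ and $l\to\infty$. ∎

Consider the linear score $w(z)=\beta z$. Integration by parts gives the mean revenue

$$r_\beta=\mathsf E[Gh(G)]=\beta\,\mathsf E\big[h(G)(1-h(G))\big].$$

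It increases continuously from $0$ to $r^*$ with $\beta$, and

$$r^*-r_\beta=\mathsf E\frac{|G|}{1+e^{\beta|G|}}\le2r^*\int_0^\infty ze^{-\beta z}\,dz=\frac{2r^*}{\beta^2}.\tag{5.2}$$

In (5.1), $L=|A-B|_1$ is binomial with parameters $k$ and $q=2r_\beta/\beta\le1/2$. We have $\mathsf EL^{1/2}\le\sqrt{qk}$ and $\mathsf EL^{3/2}\le(\mathsf EL\cdot\mathsf EL^2)^{1/2}\le qk\sqrt{qk+1}$. Hence

$$\mathsf E_g\mathsf{NS}[F^g]\le\sqrt{\tfrac2\pi}\,\frac{\alpha r_\beta k}{\sqrt{qk}},\qquad\mathsf E_g\mathsf{PS}[F^g]\le\sqrt{\tfrac2\pi}\,\alpha r_\beta k\sqrt{qk+1}.\tag{5.3}$$

We will split the projects into blocks and use one such rule in each. Total revenue and $\mathsf{PS}$ add across blocks, and $\mathsf{NS}$ is subadditive.

### 5.2 Limits to Linking

The first inequality shows that a stable plan with substantial revenue must have unstable projects. Its proof splits an increment into a forward and a backward part, in the manner of Lyons and Zheng (1988).

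**Proposition 2.** *Every lottery satisfies*

$$\mathsf r[F]\le\sqrt{\mathsf{NS}[F]}\,\Big(2+\sqrt{\frac{\mathsf{PS}[F]}{m^2\delta}}\Big).$$

*Proof.* Write $Z'=Z_\alpha$ and $X=\langle F(Z)-F(Z'),Z-Z'\rangle$. Then

$$X=2\delta\big(\langle F(Z),Z\rangle+\langle F(Z'),Z'\rangle\big)-M-M',$$

where $M=\langle F(Z),Z'-\rho Z\rangle$ and $M'=\langle F(Z'),Z-\rho Z'\rangle$. Both $M$ and $M'$ have mean zero, so $\mathsf EX=4\delta m\,\mathsf r[F]$.

We bound $\mathsf E(M+M')^2$ for a fixed draw of $F$. Let $\omega_d$ be the squared norm of the degree-$d$ Hermite component of the vector field $F$. Then

$$\sum_d\omega_d\le m,\qquad\mathsf{PS}[F]=2\sum_d(1-\rho^d)\omega_d,\qquad\mathsf EM^2=\mathsf EM'^2=(1-\rho^2)\sum_d\omega_d .$$

For a polynomial vector field, integration by parts in $Z'$ given $Z$, and then in $Z$ given $Z'$, yields

$$\mathsf E[MM']=(1-\rho^2)^2\sum_{j,k}\mathsf E\big[\partial_kF_j(Z)\,\partial_jF_k(Z')\big]-\rho(1-\rho^2)\,\mathsf E\langle F(Z),F(Z')\rangle .$$

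Since $U_\alpha$ is positive semidefinite, Cauchy–Schwarz bounds the double sum by

$$\sum_{j,k}\langle\partial_kF_j,U_\alpha\partial_kF_j\rangle=\sum_dd\rho^{d-1}\omega_d .$$

Thus

$$\mathsf E(M+M')^2\le2(1-\rho^2)\sum_d\big[1-\rho^{d+1}+(1-\rho^2)d\rho^{d-1}\big]\omega_d .$$

Both sides are continuous in $F\in L^2(\gamma)$, so this holds for our $F$ as well.

Because $(1-\rho)d\rho^{d-1}\le1-\rho^d$, the bracket is at most $2\delta+3(1-\rho^d)$. Also $1-\rho^2\le4\delta$. Therefore

$$\mathsf E(M+M')^2\le16\delta^2m+12\delta\,\mathsf{PS}[F],$$

and this bound can be averaged over the lottery. Since $\|\langle F(Z),Z\rangle\|_2\le m$, we obtain $\|X\|_2\le8\delta m+4\sqrt{\delta\,\mathsf{PS}[F]}$.

Finally, $X=0$ when $F(Z)=F(Z')$. Hence $\mathsf EX\le\sqrt{\mathsf{NS}[F]}\,\|X\|_2$, which is the claim. ∎

The second inequality accounts for the revenue shortfall.

**Proposition 3.** *Let $F$ be a lottery with $\mathsf r[F]=(1-e)r^*$. Let $\eta,t\in(0,\pi/2)$ with $\sin^2\eta\ge e$. Define $\eta'\in(\eta,\pi/2)$ by $\cos\eta'=\cos\eta\cos t$, and put $\Delta=\frac2\pi(\eta'-\eta)$. Then*

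$$\mathsf{NS}_t[F]\ge\Big(1-\frac e{\sin^2\eta}\Big)^2\frac{m\Delta}{m\Delta+2}.$$

*Proof.* Let $u(z)=U_\eta\operatorname{sgn}(z)=2\Phi(z\cot\eta)-1$, and let $\psi=u-U_tu=u-U_{\eta'}\operatorname{sgn}$. Then $\psi(z)$ has the sign of $z$, and

$$|\psi(z)|\le2r^*|z|(\cot\eta-\cot\eta')\le2r^*|z|\,\frac{\eta'-\eta}{\sin^2\eta}.$$

Sheppard's formula $\mathsf E[\operatorname{sgn}(G)u(G)]=1-2\eta/\pi$ gives $\mathsf E|\psi(G)|=\Delta$.

Put $S=2F-1$ and $D=\sum_jS_j(Z)\big(u(Z_j)-u(Z_{t,j})\big)$. The revenue assumption says that

$$\sum_j\mathsf E\big[|Z_j|\,\mathbf 1\{S_j(Z)\ne\operatorname{sgn}Z_j\}\big]=mer^* .$$

Using $4r^{*2}=2/\pi$, we get

$$\mathsf ED=\sum_j\mathsf E[S_j(Z)\psi(Z_j)]\ge m\Delta\Big(1-\frac e{\sin^2\eta}\Big).$$

Given $Z$ and the draw of $F$, the terms of $D$ are independent. Therefore

$$\begin{aligned}\mathsf ED^2&\le\mathsf E\Big(\sum_j|\psi(Z_j)|\Big)^2+m\,\mathsf E\operatorname{Var}\big(u(Z_{t,1})\mid Z\big)\\&\le m^2\Delta^2+m\,\mathsf E\big(u(Z_1)-u(Z_{t,1})\big)^2\\&=m^2\Delta^2+2m\,\mathsf E[u(G)\psi(G)]\ \le\ m^2\Delta^2+2m\Delta .\end{aligned}$$

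Let $D'$ be $D$ with $Z$ and $Z_t$ exchanged. It has the same law as $D$, and $D+D'=0$ when the two plans agree. So $2\mathsf ED\le2\sqrt{\mathsf{NS}_t[F]}\,\|D\|_2$. ∎

## 6 Proof of the Main Results

### 6.1 Proof of Theorem 1

**Step (i): the construction.** Majority in every district has revenue $r^*$ and $\mathsf{NS}\le\mathsf{PS}=m\alpha/\pi<m\sqrt\delta$. So $\overline{\mathcal V}\le\min\{1,m\sqrt\delta\}$, which suffices when $\Gamma\le10$.

Suppose $\Gamma>10$. Then $\Gamma\le K$ and $\Gamma^2\le m\sqrt\varepsilon$. Take $\beta=\sqrt{8/\varepsilon}$. By (5.2), $r_\beta\ge(1-\varepsilon/4)r^*>1/3$, so $q\ge\sqrt\varepsilon/5$. Put $\ell=\Gamma^2/100$ and $k=\lceil\ell/q\rceil$. Then $k\le m$, $qk\ge\ell$, and $2qk+1\le4\ell$.

Split the projects into blocks of sizes between $k$ and $2k$, and use an independent logit rule in each. Since $\sqrt{2/\pi}\,\alpha r_\beta\le\sqrt\delta$, (5.3) shows that the combined rule satisfies

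$$\mathsf E_g\mathsf{NS}\le\frac{10m\sqrt\delta}\Gamma,\qquad\mathsf E_g\mathsf{PS}\le\frac{\Gamma m\sqrt\delta}5,\qquad\mathsf E_g[r^*-\mathsf r]\le\frac{\varepsilon r^*}4 .$$

All three variables are nonnegative. By Markov's inequality, with probability at least $1-\frac14-\frac15-\frac14>0$ we have

$$\mathsf{NS}<40m\sqrt\delta/\Gamma,\qquad \mathsf{PS}<Km\sqrt\delta,\qquad \mathsf r>r .$$

Fixing such a regular realization proves the upper bound.

**Step (ii): the cap on reversals.** Apply Lemma 1 to optimal rules $f_n$, and apply Proposition 2 to the resulting lotteries $F_n$. For finite $K$, since $r\ge r^*/2$,

$$\underline{\mathcal V}\ge\frac{r^2}{\big(2+\sqrt{K/(m\sqrt\delta)}\big)^2}\ge\frac1{72\pi}\min\Big\{1,\frac{m\sqrt\delta}K\Big\}.\tag{6.1}$$

**Step (iii): the revenue target.** Define $\eta\in(0,\pi/3]$ and $t$ by

$$\sin^2\eta=\tfrac32\max\{\varepsilon,\ 1/(2m^2)\},\qquad t=\tfrac12\sqrt{\eta/m}.$$

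Then $1/(2m)\le\eta\le2\max\{\sqrt\varepsilon,1/m\}$. Also $t\le\eta$ and $2t<\pi/2$. In Proposition 3 we have $\eta'\le\eta+t\le2\eta$, so

$$\frac{t^2}6\le\cos\eta\,(1-\cos t)=\cos\eta-\cos\eta'\le2\eta(\eta'-\eta).$$

This gives $m\Delta\ge1/(24\pi)$. The shortfall of $F_n$ is at most $\varepsilon+o(1)$. Hence

$$\mathsf{NS}_t[F_n]\ge c_0-o(1),\qquad c_0=\frac1{9(1+48\pi)}>\frac1{1400}.$$

If $\alpha\ge t$, then $\mathsf{NS}\ge\mathsf{NS}_t$. If $\alpha<t$, put $l=\lceil t/\alpha\rceil\le2t/\alpha$. Monotonicity and (4.1) give $\mathsf{NS}_t\le\mathsf{NS}_{l\alpha}\le l\,\mathsf{NS}$. In both cases,

$$\underline{\mathcal V}\ge c_0\min\Big\{1,\frac\alpha{2t}\Big\}\ge c_0\min\Big\{1,\frac{m\sqrt\delta}{\max\{1,\sqrt m\,\varepsilon^{1/4}\}}\Big\}.$$

The larger of this bound and (6.1) gives the theorem. ∎

### 6.2 Proof of Theorem 2

**Step (i): the lower bound.** Suppose $\operatorname{Per}(F)<\infty$. Let $\nu_{ab}$ be the unit normal to the wall between $a$ and $b$, pointing into the cell of $a$. The divergence theorem gives

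$$m\,\mathsf r[F]=\sum_{\{a,b\}}\int_{\text{wall}}\langle a-b,\nu_{ab}\rangle\,\varphi\,d\mathcal H^{m-1}\le\sum_{\{a,b\}}\sqrt{|a-b|_1}\;\sigma_{ab}.\tag{6.2}$$

By (4.2), $2m\,\mathsf r[F]\le\lambda\operatorname{Per}(F)+\lambda^{-1}\operatorname{Per}_1(F)$ for every $\lambda>0$.

Fix $m$ and $\lambda$. We claim that, uniformly over Gaussian rules as $\delta\to0$,

$$\frac{\lambda\,\mathsf{NS}[F]+\lambda^{-1}\mathsf{PS}[F]}\alpha\ge2\sqrt{\tfrac2\pi}\,m\,\mathsf r[F]-o(1).$$

A sequence violating this by a fixed amount would have $\mathsf{NS}=O(\alpha)$. Its limit in Lemma 2 would then violate the perimeter inequality.

The claim extends to lotteries by averaging. Lemma 1 now gives

$$\lambda\,\underline v(m,K)+Km/\lambda\ge4\sqrt{2/\pi}\;mr .$$

Choosing $\lambda=K/(\sqrt{8/\pi}\,r)$ proves the lower bound.

**Step (ii): the construction.** Fix $\beta$ with $r_\beta>r$, and put $c=\sqrt{8/\pi}\,r_\beta$. Let $k$ be the largest integer with $c\sqrt{qk+1}<K_m$. Then $c\sqrt{qk}\sim K_m$ and $k=o(m)$.

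Fix $\delta$, and consider the logit rule on $k$ projects. By Carathéodory's theorem, the mean of its vector $(\mathsf r,\mathsf{NS},\mathsf{PS})$ is a convex combination of the vectors of four regular realizations, with weights $\pi_1,\dots,\pi_4$. Use realization $i$ on $\lfloor\pi_im/k\rfloor$ blocks. Never build the remaining projects.

The resulting rule has revenue at least $r_\beta-4k/m$, which exceeds $r$ for large $m$. By (5.3),

$$\mathsf{NS}\le\frac\alpha2\cdot\frac{cm}{\sqrt{qk}},\qquad\mathsf{PS}\le\frac\alpha2\,cm\sqrt{qk+1}.$$

For small $\delta$, the second bound is below $K_mm\sqrt\delta$. Hence $\overline v(m,K_m)\le(1+o(1))c^2m/K_m$. Let $r_\beta\downarrow r$. ∎

### 6.3 Proof of Theorem 3

We need two further lemmas.

**Lemma 3.** *The function $\kappa$ is finite, nondecreasing and convex on $(-\infty,r^*)$. The infimum defining it is approached by smooth nondecreasing functions $\theta$ that are constant near $\pm\infty$, satisfy $|\theta|<\pi/2$, and meet the constraint strictly.*

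**Lemma 4.** *Let $F$ be a Gaussian rule. For each plan $a$, let $\mathcal U_a$ be a nonempty set of at most $L$ vectors of norm at most one. Then*

$$\mathsf E\max_{u\in\mathcal U_{F(W)}}\langle u,W\rangle\le\sqrt2\operatorname{Per}(F)+L+2 .$$

**Step (i): the construction.** Take $\theta$ as in Lemma 3. Put $h=(1+\sin\theta)/2$ and $w=\log\frac h{1-h}$, so that $h(1-h)w'^2=\theta'^2$. Use one logit rule for all $m$ projects. By (5.1) and Jensen's inequality,

$$\mathsf E_g\mathsf{NS}[F^g]\le\alpha\sqrt{m/\pi}\;\big(\mathsf E\theta'(G)^2\big)^{1/2}.$$

By Proposition 1 and Chebyshev's inequality, $\mathsf r[F^g]>r$ with probability $1-O(1/m)$. Some regular realization in this event has noise sensitivity at most $1+O(1/m)$ times the mean. This proves the upper bound.

**Step (ii): localizing the perimeter.** By Lemma 3, there is $\lambda\ge0$ with $\kappa(r')\ge\kappa(r)+\lambda(r'-r)$ for all $r'<r^*$. We will show that any Gaussian rules $F^{(m)}$ on $\mathbb R^m$ satisfy

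$$\liminf_{m\to\infty}\Big(\sqrt{\tfrac2m}\operatorname{Per}(F^{(m)})-\lambda\,\mathsf r[F^{(m)}]\Big)\ge\kappa(r)-\lambda r.\tag{6.3}$$

Write $F=F^{(m)}$ and assume its perimeter is finite. Fix $\eta\in(0,\pi/2)$ and a finite set $\mathcal T\subset C_c^\infty(\mathbb R)$ containing $0$. In this step, represent $Z$ as $Y\cos\eta+W\sin\eta$, with $Y,W$ independent standard Gaussian vectors.

Let $F_y(w)=F(y\cos\eta+w\sin\eta)$. Changing variables on the walls, and using

$$\mathsf E\Big[(\sin\eta)^{-m}\varphi\Big(\frac{z-Y\cos\eta}{\sin\eta}\Big)\Big]=\varphi(z),$$

gives $\mathsf E\operatorname{Per}(F_Y)=\sin\eta\,\operatorname{Per}(F)$.

Apply Lemma 4 to $F_y$. To the plan $a$, with $s=2a-1$, assign the vectors

$$\big(s_jv(s_jy_j)\big)_{j\le m}\Big/\Big(m+\sum_jv(s_jy_j)^2\Big)^{1/2},\qquad v\in\mathcal T .$$

Average over $y$, and write $S=2F(Z)-1$. We obtain

$$\sqrt{\tfrac2m}\operatorname{Per}(F)+\frac{|\mathcal T|+2}{\sqrt m\sin\eta}\ge\mathsf E\max_{v\in\mathcal T}\frac{A_v}{\sqrt{1+B_v}},\tag{6.4}$$

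where

$$A_v=\frac1{m\sin\eta}\sum_jv(S_jY_j)S_jW_j,\qquad B_v=\frac1m\sum_jv(S_jY_j)^2 .$$

Let $\mu_m$ be the empirical measure of the numbers $\zeta_j=S_jZ_j$. Since $|\zeta_j|=|Z_j|$, we have $\mathsf E\mu_m\le2\gamma$. Given $Z$,

$$S_jY_j=\zeta_j\cos\eta-G_j\sin\eta,\qquad S_jW_j=\zeta_j\sin\eta+G_j\cos\eta,$$

where the $G_j$ are independent standard Gaussians. Integration by parts gives

$$\mathsf E[A_v\mid Z]=\int\big(z\,U_\eta v-\cos\eta\,U_\eta(v')\big)\,d\mu_m,\qquad\mathsf E[B_v\mid Z]=\int U_\eta(v^2)\,d\mu_m .$$

For fixed $\eta$, the expected conditional variances are $O(1/m)$. As $\eta\to0$, the two integrands converge in $L^1(\gamma)$ to the bounded functions $zv-v'$ and $v^2$. Because $\mathsf E\mu_m\le2\gamma$, the resulting errors are small uniformly in $m$. Letting $m\to\infty$ and then $\eta\to0$ in (6.4), we find

$$\sqrt{\tfrac2m}\operatorname{Per}(F^{(m)})\ge\mathsf E\,\Psi_{\mathcal T}(\mu_m)-o(1),\qquad\Psi_{\mathcal T}(\mu)=\max_{v\in\mathcal T}\frac{\int(zv-v')\,d\mu}{\sqrt{1+\int v^2d\mu}} .$$

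**Step (iii): identifying the limit.** Take a subsequence attaining the lower limit in (6.3). The bound $\mathsf E\mu_m\le2\gamma$ gives tightness and uniform integrability. So along a further subsequence $\mu_m$ converges in law to a random probability measure $\mu$.

By the law of large numbers, the sum of $\mu$ and its reflection is $2\gamma$. Thus $\mu=2h\gamma$ for a random $h$ with $0\le h\le1$ and $h(z)+h(-z)=1$. Moreover,

$$\mathsf r[F^{(m)}]=\tfrac12\mathsf E\int z\,d\mu_m\longrightarrow\mathsf E\,r_h,\qquad r_h:=\int zh\,d\gamma .$$

Each $\Psi_{\mathcal T}$ is bounded and continuous. Let $\mathcal T$ increase to a countable family dense in $C_c^\infty$ for the norm $\|(1+|z|)v\|_\infty+\|v'\|_\infty$. By monotone convergence, the left side of (6.3) is at least $\mathsf E[\Psi(\mu)-\lambda r_h]$, where $\Psi$ is the supremum over all $v\in C_c^\infty$.

Suppose $\Psi(\mu)<\infty$. Scaling $v$ shows that $|\int(zv-v')\,d\mu|\le\Psi(\mu)\|v\|_{L^2(\mu)}$. Note that $(zv-v')\varphi=-(v\varphi)'$. By the Riesz representation theorem, $h$ is locally absolutely continuous, with $h'=\sigma h$ for some $\sigma$ satisfying $\|\sigma\|_{L^2(\mu)}\le\Psi(\mu)$. By the symmetry of $h$, with the convention $0/0=0$,

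$$\int\frac{h'^2}{h(1-h)}\,d\gamma=2\int\frac{h'^2}h\,d\gamma\le\Psi(\mu)^2 .$$

For $0<c<1$, the function $\theta=\arcsin(c(2h-1))$ satisfies $\theta'^2\le h'^2/(h(1-h))$ and $\frac12\int z\sin\theta\,d\gamma=cr_h$. Therefore

$$\Psi(\mu)\ge\kappa(cr_h)\ge\kappa(r)+\lambda(cr_h-r).$$

Letting $c\uparrow1$ proves (6.3).

**Step (iv): returning to mechanisms.** For fixed $m$, Lemma 2 gives

$$\liminf_{\delta\to0}\,\inf_F\Big(\sqrt{\tfrac\pi m}\,\frac{\mathsf{NS}[F]}\alpha-\lambda\,\mathsf r[F]\Big)\ge\inf_F\Big(\sqrt{\tfrac2m}\operatorname{Per}(F)-\lambda\,\mathsf r[F]\Big).$$

The lemma applies because revenue is bounded and constant rules have value zero, so near-minimizers have $\mathsf{NS}=O(\alpha)$. Allowing lotteries does not change the infimum on the left. By Lemma 1 and (6.3),

$$\tfrac12\sqrt{\pi/m}\;\underline v(m,\infty)\ge\kappa(r)-o(1),$$

which is the lower bound. ∎

### 6.4 An Additional Remark

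A simple rule already shows the effect of linking. For $m\ge2$, maximize $\langle a,z\rangle$ over plans with an even number of projects. This rule overturns at most the closest majority vote, so it loses $O(m^{-2})$ in normalized revenue.

If two even plans differ in at least four places, their sum is also the sum of two other even plans, so they share no wall. Every wall therefore has $|a-b|_1=2$ and is perpendicular to $a-b$, and (6.2) holds with equality. Requiring an even number of projects thus divides the perimeter per unit of revenue by $\sqrt2$, relative to separate thresholds.

## 7 Conclusion

Threshold rules minimize noise sensitivity for one public good in a large economy. For $m$ unrelated goods, linking improves on them by a factor of up to order $\sqrt m$. Theorem 1 gives the cost of each such improvement in revenue and in reversed decisions, for targets of at least half the maximal revenue.

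The exact constants require noise to vanish before the number of projects grows. We have not determined them when $m\delta$ has a positive limit, or when $K$ is of order $\sqrt m$. Our rules use $2^k$ bonuses for a block of $k$ projects, and we make no claim about their computational efficiency.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

The proof uses random chains and harmonic polynomials, following Filmus and Mossel (2019). We also use hypercontractivity: $\|g\|_p\le(p-1)^{D/2}\|g\|_2$ for $p\ge2$ and $g$ of degree at most $D$ on the cube (O'Donnell 2014, Chapter 9).

Consider one district. Let $\pi$ be a uniform permutation of its agents, and let $x^k$ equal $+1$ exactly at $\pi(1),\dots,\pi(k)$. Let $G$ be an independent standard Gaussian, and let $k(G)$ be the Binomial$(n,1/2)$ quantile at $\Phi(G)$. Then $x^{k(G)}$ is uniform on the cube. So

$$Jg(\pi,G)=g(x^{k(G)})$$

defines an isometry in every $L^p$. For the margin $z=n^{-1/2}\sum_ix_i$, the central limit theorem and moment bounds give $Jz\to G$ in every $L^p$ with $p<\infty$.

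Let $\mathcal P_D$ be the functions on the cube of degree at most $D$.

**Claim.** *Fix $D$. Uniformly over $g\in\mathcal P_D$ with $\|g\|_2\le1$, the function $Jg$ is within $o(1)$ in $L^2$ of a polynomial in $G$ of degree at most $D$ whose coefficients depend on $\pi$.*

Put $\mathsf D_ig=\frac12\big(g(x^{i\mapsto+1})-g(x^{i\mapsto-1})\big)$. Let $\partial=n^{-1/2}\sum_i\mathsf D_i$ and $\mathcal N=\sum_ix_i\mathsf D_i$. In the Fourier basis, $\mathcal N$ multiplies degree $d$ by $d$, multiplication by $z$ equals $\partial+\partial^*$, and $\partial\partial^*-\partial^*\partial=I-2\mathcal N/n$. Consequently, for $g\in\mathcal P_D$ and $n\ge4D$,

$$\|\partial g\|_2^2\le\sum_i\|\mathsf D_ig\|_2^2\le D\|g\|_2^2,\qquad\|\partial^*g\|_2^2\ge\tfrac12\|g\|_2^2 .$$

First suppose $\partial g=0$. Each step of the chain flips a uniformly chosen negative coordinate. Given the past, the increment $g(x^{k+1})-g(x^k)$ has mean

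$$\frac1{n-k}\sum_i(1-x^k_i)\,\mathsf D_ig(x^k)=-\frac{\mathcal Ng(x^k)}{n-k},$$

and second moment at most $\frac4{n-k}\sum_i\mathsf D_ig(x^k)^2$.

Fix $R$. In the window $|k-n/2|\le R\sqrt n$, each binomial probability is at least $c_R/\sqrt n$. So for $\psi\ge0$, the sum of $\mathsf E\psi(x^k)$ over the window is $O(\sqrt n)\,\mathsf E\psi(x)$. Between any two times in the window, the accumulated drift therefore has second moment $O(1/n)$, by Cauchy–Schwarz. The martingale part has second moment $O(n^{-1/2})$.

Now draw $k,k'$ independently from the binomial law. The event that either falls outside the window has probability $O(R^{-2})$. By Cauchy–Schwarz and hypercontractivity, it contributes $O_D(1/R)$ to $\mathsf E(g(x^k)-g(x^{k'}))^2$. Letting $n\to\infty$ and then $R\to\infty$ shows that $Jg-\mathsf E[Jg\mid\pi]\to0$ in $L^2$, uniformly in $g$. This difference is bounded in $L^8$, so it also tends to zero in $L^4$.

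For general $g\in\mathcal P_D$, decompose orthogonally:

$$g=g_0+\partial^*p=g_0+zp-\partial p,$$

where $\partial g_0=0$, $p\in\mathcal P_{D-1}$ and $\|p\|_2\le\sqrt2$. By induction on $D$, we can write $g=\sum_{d\le D}z^dp_d$, where $p_d\in\mathcal P_D$, $\partial p_d=0$ and $\|p_d\|_2=O_D(1)$. Hölder's inequality now gives $Jg-\sum_dG^d\,\mathsf E[Jp_d\mid\pi]\to0$ in $L^2$. This proves the claim.

Let $\Pi_D$ be the orthogonal projection onto the polynomials in the claim. Take any $g$ of unit norm, and let $g^{\le D}$ be its projection onto $\mathcal P_D$. If this is nonzero, put $p=g^{\le D}/\|g^{\le D}\|_2$. Then

$$\|\Pi_DJg\|_2\ge\langle Jg,\Pi_DJp\rangle\ge\langle g,p\rangle-o(1)=\|g^{\le D}\|_2-o(1).$$

Let $T$ be the noise operator on the cube, and let $U_\alpha$ act on $G$ with $\pi$ fixed. We have

$$\langle Jg,U_\alpha Jg\rangle=(1-\rho)\sum_{D\ge0}\rho^D\|\Pi_DJg\|_2^2,\qquad\langle g,Tg\rangle=(1-\rho)\sum_{D\ge0}\rho^D\|g^{\le D}\|_2^2 .$$

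Thus $Q=J^*U_\alpha J$ satisfies $Q\succeq T-\xi_nI$ for some $\xi_n\to0$. Both $Q$ and $T$ are positive semidefinite contractions. Replacing one tensor factor at a time gives $Q^{\otimes m}\succeq T^{\otimes m}-m\xi_nI$.

Finally, draw one chain for each district and let $F_n(Z)=f_n\big(x_1^{k(Z_1)},\dots,x_m^{k(Z_m)}\big)$. Applying the operator inequality to the indicators of $\{f_n=a\}$ gives the bound on $\mathsf{NS}$. Applying it to the coordinates of $f_n$ gives the bound on $\mathsf{PS}$. The revenue statement follows from $Jz\to G$ in $L^1$. ∎

### A.2 Proof of Lemma 2

Fix $t\in(0,1)$. Monotonicity and (4.1) give $\mathsf{NS}_t[F_l]\le Ct$ for large $l$, with $C$ independent of $t$. Each cell $A_l=\{F_l=a\}$ therefore satisfies $\|\mathbf 1_{A_l}-U_t\mathbf 1_{A_l}\|_1\le Ct$. Since $U_t$ is compact on $L^2(\gamma)$, the indicators are precompact in $L^1$. This gives the limit $F$.

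It remains to show that $A_l\to A$ in measure implies

$$\liminf_l\,t_l^{-1}\,\mathsf P\big(\mathbf 1_{A_l}(Z)\ne\mathbf 1_{A_l}(Z_{t_l})\big)\ge\sqrt{2/\pi}\,P_\gamma(A).$$

Both assertions then follow by summation.

Take $V\in C_c^\infty$ with $|V|<1$, and let

$$\chi(z,w)=2\Phi\Big(\frac{\langle V(z),w\rangle}{\sqrt{1-|V(z)|^2}}\Big)-1 .$$

Then $|\chi|\le1$ and $\mathsf E[W\chi(z,W)]=\mathsf E\nabla_w\chi(z,W)=\sqrt{2/\pi}\,V(z)$. Let $R_t(z,w)=(z\cos t+w\sin t,\,w\cos t-z\sin t)$. By rotation invariance, the probability above is at least

$$\mathsf E\big[(\mathbf 1_{A_l}(Z_{t_l})-\mathbf 1_{A_l}(Z))\,\chi(Z,W)\big]=\mathsf E\big[\mathbf 1_{A_l}(Z)\,(\chi\circ R_{-t_l}-\chi)(Z,W)\big].$$

The quotient $(\chi\circ R_{-t}-\chi)/t$ converges in $L^2$ to $\langle z,\nabla_w\chi\rangle-\langle w,\nabla_z\chi\rangle$. The average of this limit over $w$ is $\sqrt{2/\pi}\,(\langle z,V\rangle-\operatorname{div}V)$. Pass to the limit and take the supremum over $V$. ∎

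### A.3 Proof of Lemma 3

Monotonicity is immediate. Steep linear functions truncated at $\pm\pi/2$ show that $\kappa$ is finite.

Given $\theta$, let $\tilde\theta$ be the odd function with $\tilde\theta(z)=\min\{\pi/2,\frac12\int_{-z}^z|\theta'|\}$ for $z\ge0$. Then

$$0\le\tilde\theta'(z)\le\tfrac12\big(|\theta'(z)|+|\theta'(-z)|\big),\qquad\sin\theta(z)-\sin\theta(-z)\le2\sin\tilde\theta(z)\quad(z\ge0).$$

So we may restrict the infimum to odd nondecreasing functions. On this convex class the objective is convex. The constraint functional is concave, because sine is concave on $[0,\pi/2]$. Hence $\kappa$ is convex, and therefore continuous.

For the last assertion, take a nondecreasing near-minimizer for a slightly larger target. Make it constant on each side of a large interval, multiply it by a constant just below one, and mollify. These steps increase the objective and change the constraint functional by arbitrarily little. ∎

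### A.4 Proof of Lemma 4

We use the Gaussian multi-bubble theorem in the following form.

**Theorem (Milman and Neeman 2022).** *Let $p_1,\dots,p_k$ be positive with sum one, where $2\le k\le d$. There are constants $c_1,\dots,c_k$ such that the partition of $\mathbb R^d$ by $\arg\max_{i\le k}(z_i+c_i)$ has Gaussian masses $p_i$. It has the least Gaussian perimeter among all partitions with these masses.*

Adding unused coordinates does not change perimeter, so the bound applies to $F$ in any dimension. Discard the null cells of $F$. If one cell remains, the left side of the lemma is at most $L$.

Otherwise let $p_a$ be the masses of the cells, and take $c_a$ from the theorem. Let $M=\max_a(G_a+c_a)$ for independent standard Gaussians $G_a$. The walls of the comparison partition have normals $(e_a-e_b)/\sqrt2$. By the divergence theorem, the mean of the winning $G_a$ is $\sqrt2$ times the perimeter of that partition. Hence

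$$\mathsf EM-\sum_ap_ac_a\le\sqrt2\operatorname{Per}(F).$$

Choose $\tau$ with $\sum_a\mathsf P(G_a+c_a>\tau)=1/2$. Then $\tau\ge c_a$ for every $a$, and $\mathsf P(M>\tau)\ge1-e^{-1/2}>1/4$. The Gaussian Poincaré inequality gives $\operatorname{Var}M\le1$. So Chebyshev's inequality gives $\tau\le\mathsf EM+2$.

For $s\ge0$ and $|u|\le1$, we have $\mathsf E(\langle u,W\rangle-s)_+\le\mathsf E(G-s)_+\le2\,\mathsf P(G>s)$. Therefore

$$\mathsf E\Big[\max_{u\in\mathcal U_{F(W)}}\langle u,W\rangle+c_{F(W)}\Big]\le\tau+\sum_a\sum_{u\in\mathcal U_a}\mathsf E\big(\langle u,W\rangle+c_a-\tau\big)_+\le\tau+L .$$

Subtracting $\sum_ap_ac_a$ and combining the bounds proves the lemma. ∎
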